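# Perturbed semi-infinite optimization: the contact sets for which the parabolic estimate is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Cominetti expanded the value of a perturbed semi-infinite program to second order, under quadratic growth of the slack, when the contact set is finite or is a finite union of intervals of the line. We keep their other hypotheses and determine, in two settings, the contact sets for which the expansion always holds.

(i) For Lipschitz data on a compact geodesic index set, these are the contact sets with finite boundary. On a convex body the original restriction is therefore necessary, apart from the case in which all constraints are binding.

(ii) For a smooth slack on a compact manifold with boundary, the answer depends on the tangencies of the contact set with the boundary. None is allowed when the linearized constraint is $C^1$ or $C^{1,1}$ in the index. Exactly the nondegenerate ones are allowed when it is $C^r$, $2\le r\le\infty$.

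On every excluded contact set we construct convex problems whose value has no second derivative. We also show that no curvature term computed near the supports of the multipliers can repair the formula there.

**Key words.** semi-infinite programming, sensitivity analysis, contact set, curvature term, quadratic growth, epilimits

**AMS subject classifications.** 49K40, 90C31, 90C34

## 1. Introduction

Consider the family of problems

$$
(P_u)\qquad \min_{x\in\mathbb R^n}\{f(x,u):\ G(x,u)_\omega\ge0\ \ \forall\omega\in\Omega\},\qquad u\ge0,
$$

where $\Omega$ is a compact metric space and $f$, $G$ are $C^2$ mappings with values in $\mathbb R$ and $C(\Omega)$. Let $x_0$ solve $(P_0)$. We call $g:=G(x_0,0)$ the *slack* and $Z:=g^{-1}(0)$ the *contact set*.

Feasible parabolas $x_0+ud+\frac12u^2z+o(u^2)$ give a second-order upper bound for the optimal value. This bound contains a curvature term, which goes back to Kawasaki [6] and was expressed as an epilimit by Cominetti and Penot [5]. Bonnans and Cominetti [1, Thm. 6.1] proved that the bound is exact, under hypotheses that include Shapiro's quadratic growth condition [10], in two cases: $Z$ is finite, or $\Omega$ is an interval and $Z$ is a finite union of intervals. They regarded this alternative as too restrictive and hoped that other contact sets could be reached. Our purpose is to find out which ones.

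The closest later work is that of Bonnans, Cominetti, and Shapiro [2], [3]; see also [4]. They introduced second-order regularity, an abstract sufficient condition for exactness, and applied it to contact sets that are smooth manifolds. Parabolic regularity [7] is a more recent development of that idea. It is known that parabolic paths need not suffice for abstract constraints [3], [8], and that the projection onto a convex set need not be directionally differentiable [11]. We know of no earlier condition on the contact set that is both necessary and sufficient.

We obtain three such conditions, according to the regularity of $G'(x_0,0)$ in $\omega$. As an illustration, let $\Omega$ be the unit ball of $\mathbb R^3$ and $Z$ a centered ellipsoidal surface with semiaxes $1\ge a_1\ge a_2\ge a_3>0$. Under the remaining hypotheses of [1], the answer is as follows.

| Data | The expansion holds for all such data |
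|---|---|
| Lipschitz | for no choice of semiaxes |
| $g$ smooth, $G'(x_0,0)$ of class $C^1$ or $C^{1,1}$ | iff $a_1<1$ or $a_3=1$ |
| $g$ smooth, $G'(x_0,0)$ of class $C^r$, $2\le r\le\infty$ | iff $a_2<1$ or $a_3=1$ |

In particular, when $\Omega$ has a boundary, quadratic growth and smoothness of both the data and the contact set do not suffice.

Two of the sufficiency statements are close to known results. The one for Lipschitz data is the argument of [1], and the one for smooth contact sets without tangencies follows the line of [2], [3]. The new parts are the three necessity statements and sufficiency at nondegenerate tangencies. At such a tangency the indices that produce the curvature may lie at distance $\sqrt u$ from the atom of the multiplier, whereas [1] needs distance $O(u)$. We overcome this by averaging two opposite indices.

Section 2 recalls the estimates of [1]. In §3 we prove a lower estimate based on pairs of indices. In §4 we describe the contact sets of smooth slacks and apply that estimate to them. Section 5 contains the counterexamples, and §6 collects the results in the main theorem.

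## 2. The parabolic estimate

We write $v(u)$ and $S(u)$ for the value and solution set of $(P_u)$, and $v(P)$, $S(P)$ for those of any other problem $(P)$. Set

$$
\rho:=\operatorname{dist}(\cdot,Z),\qquad A:=G'_x(x_0,0),\qquad h_d:=G'(x_0,0)(d,1).
$$

Our multipliers are nonnegative measures, which is the sign convention opposite to that of [1]. Thus $\mathcal L(x,\lambda,u):=f(x,u)-\int G(x,u)\,d\lambda$, and $\Lambda_0$ is the set of measures $\lambda\ge0$ on $Z$ with $\mathcal L'_x(x_0,\lambda,0)=0$. The linearized problem and its dual are

$$
(L)\quad \min_d\{f'(x_0,0)(d,1):h_d\ge0\text{ on }Z\},\qquad\quad
(D)\quad \max_{\lambda\in\Lambda_0}\mathcal L'_u(x_0,\lambda,0).
$$

For $d\in S(L)$ define

$$
\Xi_{d,u}:=\frac{2(g+uh_d)}{u^2},\qquad
\tau_d(\hat\omega):=\liminf_{u\downarrow0,\ \omega\to\hat\omega}\Xi_{d,u}(\omega),\qquad
Z_d:=Z\cap h_d^{-1}(0).
$$

The family $\Xi_{d,u}$ *epiconverges* at $\hat\omega$ if there are points $\omega_u\to\hat\omega$, defined for all small $u>0$, with $\Xi_{d,u}(\omega_u)\to\tau_d(\hat\omega)$. Outside $Z_d$ it always epiconverges, to $+\infty$. On $Z_d$ we have $\tau_d\le0$.

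The parabolic problem is

$$
(Q)\quad \min_{d\in S(L)}q(d),\qquad
q(d):=\max_{\lambda\in S(D)}\Big\{\mathcal L''(x_0,\lambda,0)(d,1)(d,1)-\int\tau_d\,d\lambda\Big\}.
$$

Let $(Q_0)$ be the same problem with the integral omitted.

We call $(P_u)$ *admissible* if it satisfies the following conditions. They are the hypotheses of [1, Thm. 6.1] other than the restriction on $Z$.

- **(A1)** $S(0)=\{x_0\}$, and the sets $S(u)$ are nonempty and uniformly bounded for small $u$.
- **(A2)** There is $\hat d$ with $h_{\hat d}>0$ on $Z$.
- **(A3)** $S(L)\ne\emptyset$.
- **(A4)** $\max_{\lambda\in S(D)}\mathcal L''_x(x_0,\lambda,0)dd>0$ whenever $d\neq0$, $f'_x(x_0,0)d\le0$, and $Ad\ge0$ on $Z$.
- **(A5)** $g\ge c\rho^2$ for some $c>0$, and $g$, $G'(x_0,0)$, $G''(x_0,0)$ are Lipschitz in $\omega$.
- **(A6)** For each $d\in S(L)$, the family $\Xi_{d,u}$ epiconverges at every point.

An *$o(u^2)$-optimal path* is a family of feasible points $x_u\to x_0$ with $f(x_u,u)=v(u)+o(u^2)$. We denote by $v''_-(0)$ and $v''_+(0)$ the lower and upper limits of $2[v(u)-v(0)-uv(L)]/u^2$ as $u\downarrow0$.

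**Proposition 2.1** ([1, Lemmas 2.2, 3.3, 5.1, 5.4 and Props. 3.2, 4.1]). *Assume (A1)–(A5).*

(a) *There is a path of exact solutions converging to $x_0$. Every $o(u^2)$-optimal path satisfies $x_u=x_0+O(u)$, and $v'(0)=v(L)=v(D)$.*

(b) *The set $S(D)$ is nonempty, convex, and weak\* compact. Its extreme points have finite support.*

(c) $v(Q_0)\le v''_-(0)\le v''_+(0)\le v(Q)$.

Since $v(L)=v(D)$, each $\lambda\in S(D)$ is carried by $Z_d$ for each $d\in S(L)$. If $\ell$ is a Lipschitz constant of $h_d$, then $h_d\ge-\ell\rho$. Hence

$$
\Xi_{d,u}\ge-\frac{\ell^2}{2c},\qquad\text{and}\qquad
\Xi_{d,u}(\omega)<0\ \Longrightarrow\ 0<\rho(\omega)\le\frac{\ell u}{c}.\tag{1}
$$

The conclusion of [1] that we study is the following.

**(E)** We have $v(u)=v(0)+uv(L)+\frac12u^2v(Q)+o(u^2)$. Moreover, for every $o(u^2)$-optimal path, all limit points of $(x_u-x_0)/u$ belong to $S(Q)$.

A nonempty closed set $Z\subset\Omega$ is *exact* for a class of data if (E) holds for every admissible problem of that class with contact set $Z$, in any number of variables.

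## 3. Lower estimates

The lower estimate of [1] compares each atom of a multiplier with one nearby index. We compare it with the mean of two.

**Proposition 3.1.** *Assume (A1)–(A5). Suppose that for every $d\in S(L)$ and every $\hat\omega\in Z_d$ with $\tau_d(\hat\omega)<0$ there are points $\omega_u^\pm\to\hat\omega$ such that*

$$
\Xi_{d,u}(\omega^\pm_u)\to\tau_d(\hat\omega),\qquad
A(\omega_u^+)+A(\omega_u^-)-2A(\hat\omega)=O(u).\tag{2}
$$

*Then (A6) and (E) hold.*

*Proof.* If $\hat\omega\in Z_d$ and $\tau_d(\hat\omega)=0$, then (2) holds with $\omega_u^\pm=\hat\omega$. So (2) holds throughout $Z_d$, and (A6) follows.

Take an $o(u^2)$-optimal path and a sequence $u_k\downarrow0$ along which $(x_{u_k}-x_0)/u_k\to d$. Then $d$ is feasible for $(L)$ with cost $v'(0)$, so $d\in S(L)$. Write $x_{u_k}=x_0+u_kd+\frac12u_k^2z_k$, where $u_kz_k\to0$. Uniformly on $\Omega$,

$$
0\le 2u_k^{-2}G(x_{u_k},u_k)=\Xi_{d,u_k}+Az_k+G''(x_0,0)(d,1)(d,1)+o(1).
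$$

Fix $\hat\omega\in Z_d$. Average this relation over the two points $\omega^\pm_{u_k}$ and compare the result with the same relation at $\hat\omega$, where $\Xi_{d,u_k}=0$. By (2), the terms containing $z_k$ differ by $O(u_k|z_k|)=o(1)$. Therefore

$$
2u_k^{-2}G(x_{u_k},u_k)_{\hat\omega}\ge-\tau_d(\hat\omega)-o(1).\tag{3}
$$

On the compact set $Z_d$, the function $\tau_d$ is bounded and lower semicontinuous. The functional maximized in $q(d)$ is thus affine and weak\* upper semicontinuous. By Bauer's maximum principle it attains its maximum at an extreme point $\lambda$ of $S(D)$. This measure has finite support, so we may integrate (3) against it:

$$
\begin{aligned}
f(x_{u_k},u_k)&=\mathcal L(x_{u_k},\lambda,u_k)+\int G(x_{u_k},u_k)\,d\lambda\\
&\ge v(0)+u_kv(L)+\tfrac12u_k^2q(d)-o(u_k^2).
\end{aligned}
$$

Proposition 2.1(c) now gives $q(d)=v(Q)$, so $d\in S(Q)$, and gives the expansion of $v$ along $u_k$. By Proposition 2.1(a), every sequence tending to zero has a subsequence of the kind considered. This proves (E). □

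A metric space is *geodesic* if any two points are joined by a curve whose length is their distance. We write $\operatorname{bd}Z$ for the topological boundary of $Z$ relative to $\Omega$.

**Corollary 3.2.** *If $\Omega$ is geodesic and $\operatorname{bd}Z$ is finite, every admissible problem with contact set $Z$ satisfies (E).*

*Proof.* Let $\tau_d(\hat\omega)<0$ and take $\omega_u$ from (A6). By (1), $0<\rho(\omega_u)=O(u)$. Since $\Omega$ is geodesic, a point of $Z$ nearest to $\omega_u$ belongs to $\operatorname{bd}Z$. It also tends to $\hat\omega$, so it equals $\hat\omega$ for small $u$. Thus $\operatorname{dist}(\omega_u,\hat\omega)=O(u)$, and (2) holds with $\omega_u^\pm=\omega_u$. □

## 4. Smooth contact sets

In this section $\Omega$ is a compact connected $C^\infty$ Riemannian manifold with possibly empty boundary $\partial\Omega$. At interior points, quadratic growth of a smooth function forces its zero set to be a manifold [9]. We need the corresponding statement at the boundary.

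**Lemma 4.1.** *Let $S$ be $\mathbb R^k$ or a closed half-space with $0$ on its boundary. Let $\phi\ge0$ be $C^1$ near $0$ in $S$, with $\phi(0)=0$, $\nabla\phi(0)=0$, and zero set $N$. Suppose that $\phi\ge c\operatorname{dist}(\cdot,N)^2$ near $0$ for some $c>0$, and that the Lipschitz constant of $\nabla\phi$ on $S\cap B(0,r)$ tends to $0$ with $r$. Then $\phi=0$ near $0$.*

*Proof.* Let $D(s)$ be the distance from $s$ to the set of zeros of $\phi$ at which $\nabla\phi=0$. That set contains $0$ and $N\cap\operatorname{int}S$. On a small open ball $B$ about $0$ we have $\phi\le cD^2/8$.

Let $t(s)$ be the distance to the boundary of $S$, with $t=+\infty$ if $S=\mathbb R^k$. Then $\operatorname{dist}(\cdot,N)\ge\min(D,t)$. On the open set

$$
W:=\{s\in B\cap\operatorname{int}S:\ D(s)<2t(s)\}
$$

we obtain $cD^2/4\le\phi\le cD^2/8$, so $D=0$ there. It follows that $W=N\cap B\cap\operatorname{int}S$, which is closed in $B\cap\operatorname{int}S$.

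The set $W$ is nonempty, since it contains $0$ if $S=\mathbb R^k$ and a segment of the inner normal at $0$ otherwise. By connectedness, $W=B\cap\operatorname{int}S$. □

**Proposition 4.2.** *Let $g\in C^\infty(\Omega)$ have zero set $Z$ and satisfy $g\ge c\rho^2$. Every point of $Z$ is the origin of smooth coordinates $(s,y)$ in which, locally, $Z=\Omega\cap\{y=0\}$ and one of the following holds:*

- (N1) *$\Omega$ is the whole space;*
- (N2) *$\Omega=\{s_1\ge0\}$;*
- (N3) *$\Omega=\{y_1\ge-\psi(s)\}$, where $\psi\ge0$ is $C^\infty$ and $\psi(0)=0$.*

*Proof.* At an interior point, the Morse lemma with parameters gives $g=|y|^2+\phi(s)$ with $\phi''(0)=0$. Lemma 4.1 yields $\phi=0$, which is (N1).

At a boundary point, write $\Omega=\{t\ge0\}$ and extend $g$ smoothly. The Hessian of $g|_{t=0}$ at the origin is positive semidefinite. Choose tangential coordinates $(s,y')$ with $s$ spanning its kernel. Apply the Morse lemma in $y'$, with parameters $(s,t)$, to get

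$$
g=|y'|^2+\phi(s,t),\qquad \phi_s(0)=0,\qquad\phi_{ss}(0)=0.
$$

On $\{t\ge0\}$, the function $\phi$ is nonnegative and grows quadratically away from its zeros.

If $\phi_t(0)>0$, the nearby zeros lie in $\{t=0\}$. Lemma 4.1 applied to $\phi(\cdot,0)$ gives (N3) with $y=(t,y')$ and $\psi=0$.

Otherwise $\phi_t(0)=0$. Then $\phi''(0)$ is nonnegative on a half-space, hence positive semidefinite, and so $\phi_{st}(0)=0$. If also $\phi_{tt}(0)=0$, Lemma 4.1 on the half-space gives (N2).

It remains to treat $\phi_{tt}(0)>0$. Let $\beta(s)$ be the smooth solution of $\phi_t(s,\beta(s))=0$ with $\beta(0)=0$. The minimum of $\phi(s,\cdot)$ over small $t\ge0$ is attained only at $\psi(s):=\max(\beta(s),0)$. The minimum value $\phi(s,\psi(s))$ is therefore $C^1$, with gradient $\phi_s(s,\psi(s))$. It inherits quadratic growth, and the Lipschitz constant of its gradient tends to zero at the origin. By Lemma 4.1 it vanishes identically. Hence $Z=\{y'=0,\ t=\psi(s)\}$.

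We check that $\psi$ is smooth. Taylor's formula gives $\phi(s,0)-\phi(s,\beta(s))=\beta(s)^2e(s)$ with $e$ smooth and positive. Consequently $\phi(s,0)=\psi(s)^2e(s)$, and $\psi^2$ is smooth.

Let $F$ be the intersection of the closures of $\{\beta>0\}$ and $\{\beta<0\}$. At a point of $F$, the derivatives of $\psi^2$ equal both zero and those of $\beta^2$. Thus all derivatives of $\beta$ vanish on $F$. Outside $F$, the function $\psi$ coincides locally with $\beta$ or with $0$, so each of its derivatives is $O(\operatorname{dist}(\cdot,F)^2)$ near $F$. Induction on the order shows that $\psi$ is $C^\infty$. Taking $y=(t-\psi(s),y')$ gives (N3). □

A point of type (N3) is called a *tangency* if $\psi$ does not vanish identically on any neighborhood of $0$. It is *nondegenerate* if $\psi''(0)$ is positive definite. These notions do not depend on the coordinates, because $\psi$ is the restriction to $Z$ of a defining function of $\partial\Omega$. Points near which $Z$ lies inside $\partial\Omega$ are not tangencies.

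In all three normal forms, the segment from $(s,0)$ to a point $(s,y)\in\Omega$ lies in $\Omega$, and $\rho$ is comparable to $|y|$. For a $C^2$ slack we therefore have, as $(s,y)\to0$ in $\Omega$,

$$
g(s,y)=\mu(s)\cdot y+B(y)+o(|y|^2),\qquad \mu(s)\cdot y\ge0.\tag{4}
$$

Here $\mu(s):=\nabla_yg(s,0)$ and $B(y):=\frac12g''_{yy}(0)yy$. In case (N3), $\mu(s)=0$ wherever $\psi(s)>0$.

**Proposition 4.3.** *Assume (A1)–(A5), with $g$ of class $C^2$ and $Z$ locally of the forms (N1)–(N3). Then (A6) and (E) hold in each of the following cases:*

(a) *$G'(x_0,0)$ is $C^1$ in $\omega$ and $Z$ has no tangency;*

(b) *$G'(x_0,0)$ is $C^2$ in $\omega$ and all tangencies of $Z$ are nondegenerate.*

*Proof.* We verify (2) at a point $\hat\omega\in Z_d$ with $\tau:=\tau_d(\hat\omega)<0$, taken as the origin of the coordinates. Put $h:=h_d$ and $b:=\nabla_yh(0)$, so that

$$
h(s,y)=h(s,0)+b\cdot y+o(|y|).
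$$

Choose $u_k\downarrow0$ and $(s_k,y_k)\to0$ along which $\Xi_{d,u_k}$ tends to $\tau$. By (1) we may assume that $y_k/u_k\to\eta$. Then

$$
\frac\tau2=B(\eta)+b\cdot\eta+\lim_k\left[\frac{\mu(s_k)\cdot y_k}{u_k^2}+\frac{h(s_k,0)}{u_k}\right].\tag{5}
$$

Both terms in brackets are nonnegative, hence bounded. In particular $\mu(0)\cdot\eta=0$.

Suppose first that $(0,u\eta)\in\Omega$ for small $u$. At these points $\Xi_{d,u}$ tends to $2B(\eta)+2b\cdot\eta$. This limit is at most $\tau$ by (5), and at least $\tau$ by definition. So (2) holds with $\omega_u^\pm=(0,u\eta)$. This covers every case except a tangency with $\eta_1<0$, and in particular proves (a).

Consider that remaining case under (b). Since $h(\cdot,0)\ge0$ is $C^2$ and vanishes at $0$,

$$
h(s,0)=H(s)+o(|s|^2),\qquad \psi(s)=K(s)+o(|s|^2),
$$

where $H$ and $K$ are quadratic forms, $H$ is nonnegative, and $K$ is positive definite. Let $\xi$ minimize $H$ on $\{K=1\}$, and put $\theta:=H(\xi)$.

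We have $\psi(s_k)\ge-y_{k,1}>0$ for large $k$, and $\liminf h(s_k,0)/\psi(s_k)\ge\theta$. Hence (5) gives

$$
\tau/2\ge B(\eta)+b\cdot\eta+\theta|\eta_1|.\tag{6}
$$

Define $\omega_u^\pm=(s_u^\pm,y_u^\pm)\in\partial\Omega$ by

$$
s_u^\pm:=\pm\sqrt{u|\eta_1|}\,\xi,\qquad
y_u^\pm:=(-\psi(s_u^\pm),u\eta_2,u\eta_3,\dots)=u\eta+o(u).
$$

As $\mu(s_u^\pm)=0$, both values $\frac12\Xi_{d,u}(\omega_u^\pm)$ converge to the right-hand side of (6). By the definition of $\tau$, that side equals $\tau/2$. Finally, since $A$ is $C^2$,

$$
A(\omega_u^+)+A(\omega_u^-)-2A(0)=A(s_u^+,0)+A(-s_u^+,0)-2A(0)+O(u)=O(u).
$$

Thus (2) holds and Proposition 3.1 applies. □

## 5. Nonparabolic upper estimates

Our counterexamples are built from the convex problem

$$
\min\{x_1+x_2^2:\ g+x_1+x_2a+uh\ge0\text{ on }\Omega\}.\tag{7}
$$

Suppose that $g$, $a$, $h$ are Lipschitz, that $g$ has zero set $Z$ with $g\ge c\rho^2$, that $h\ge0$ on $Z$, and that the three functions have a common zero. Then every feasible point has $x_1\ge0$. It follows at once that $x_0=0$, that $v(0)=v(L)=0$, and that (A1)–(A5) hold. Furthermore,

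$$
\begin{aligned}
S(L)&=\{(0,d_2):\ d_2a+h\ge0\text{ on }Z\},\\
S(D)&=\Big\{\text{probability measures }\lambda\text{ on }Z\cap h^{-1}(0):\ \textstyle\int a\,d\lambda=0\Big\}.
\end{aligned}\tag{8}
$$

We shall arrange that $S(L)=\{0\}$, so that the parabolas entering $(Q)$ have $x_2=O(u^2)$, while a displacement $x_2$ of order $u^{3/2}$ removes the curvature. Here is an explicit instance.

**Example 5.1.** On the disc $s^2+t^2\le1$, put

$$
y:=1-s^2-t^2-s^4,\qquad w:=1-2s,
$$

$$
g:=y^2,\qquad a:=s^2w^3,\qquad h:=w^4(y+s^6).
$$

The contact set is the smooth oval $y=0$, which touches the circle to fourth order at $(0,\pm1)$. Considering its points near $w=0$, we find $S(L)=\{0\}$.

The function $h$ has four zeros on $Z$, and $g+uh\ge-u^2w^8/4$. The epilimit of $\Xi_{0,u}$ is therefore $0$ at the two zeros with $w=0$. At $(0,\pm1)$ it is $-\frac12$, attained on the circle at $s^4=u/2$. So the problem is admissible and $v(Q)=\frac12$.

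On the other hand, $y\ge-s^4$ on the disc, and so

$$
y^2+uw^4y\ge-\min(u^2w^8/4,\ uw^4s^4)\ge-\tfrac12u^{3/2}w^6s^2.
$$

Take $x_2=14u^{3/2}$. Where $0\le w\le3$, we get $g+x_2a+uh\ge0$. Where $-1\le w<0$, we get

$$
g+x_2a+uh\ge uw^4/64-15u^{3/2}|w|^3\ge-Cu^3.
$$

Hence $v(u)=O(u^3)$, whereas (E) predicts $u^2/4+o(u^2)$.

We now isolate the local part of this mechanism. Let $\mathcal R$ be one of the classes Lipschitz, $C^{1,1}$, or $C^\infty$, and fix a Lipschitz slack $g\ge c\rho^2$. A *seed* of class $\mathcal R$ consists of a point $\hat\omega\in Z$, functions $a_0,h_0\in\mathcal R$, and numbers $0\le\kappa'<\kappa$ with the following properties.

- **(S1)** $h_0\ge0$ on $Z$, and $a_0(\hat\omega)=h_0(\hat\omega)=0$.
- **(S2)** The lower limit of $(g+uh_0)/u^2$ as $u\downarrow0$ and $\omega\to\hat\omega$ is $-\kappa$. It is attained as a limit along a family $\omega_u\to\hat\omega$, defined for all small $u>0$, with $a_0(\omega_u)\ge0$.
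- **(S3)** $g+uh_0+u^{3/2}a_0\ge-\kappa'u^2$ on $\Omega$ for all $u>0$.
- **(S4)** The functions $a_0$ and $h_0$ vanish on disjoint open balls $U_j$, $j\ge0$, centered at points $\zeta_j\in Z$. These balls shrink to a point $\omega^*$, and no $\overline U_j$ contains $\hat\omega$ or $\omega^*$. Either $\omega^*=\hat\omega$, or $h_0=0$ near $\omega^*$.

**Lemma 5.2.** *If $\Omega$ is geodesic and $\operatorname{bd}Z$ is infinite, then $g=\rho^2$ has a Lipschitz seed with $\kappa'=0$.*

*Proof.* Choose $\xi_k\in\operatorname{bd}Z$ converging to a point $\hat\omega$, such that $r_k:=\operatorname{dist}(\xi_k,\hat\omega)$ satisfies $0<r_{k+1}\le r_k/4$. The balls $B(\xi_k,r_k/2)$ are disjoint. Use those with odd $k$ for (S4), with $\omega^*=\hat\omega$, and set

$$
\varphi:=\sup_{k\text{ even}}\big(r_k/2-\operatorname{dist}(\cdot,\xi_k)\big)_+,\qquad
a_0:=3\varphi,\qquad h_0:=-2\min(\rho,\varphi^2).
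$$

These functions are Lipschitz and satisfy (S1) and (S4).

We have $g+uh_0\ge\rho^2-2u\rho\ge-u^2$, with equality throughout when $\rho=u\le\varphi^2$. For even $k$, the ball $B(\xi_k,r_k/4)$ is connected and $\varphi\ge r_k/4$ on it. The function $\rho$ vanishes at its center but not on the whole ball, so it takes all sufficiently small positive values there. Letting $k$ tend to infinity slowly as $u\downarrow0$, we obtain (S2) with $\kappa=1$.

If $\rho\ge2u$, then $g+uh_0\ge0$. If $\rho<2u$, then

$$
-uh_0\le2u\sqrt\rho\,\varphi\le u^{3/2}a_0.
$$

This proves (S3). □

**Lemma 5.3.** *Let $\Omega$ and $g$ be as in Proposition 4.2. At a degenerate tangency there is a $C^\infty$ seed with $\kappa'=0$. At a nondegenerate tangency there is a $C^{1,1}$ seed.*

*Proof.* Work in the coordinates (N3), with $c>0$ decreased so that $g\ge c|y|^2$. The origin is a limit of points where $\psi>0$, so $\mu(0)=0$ in (4). Hence $B$ is positive definite. Let $\eta$ minimize $B(\eta)+\eta_1$, and denote the minimum by $-\kappa<0$.

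Let $0\le\chi\le1$ be a smooth cutoff with small support, equal to $1$ near the origin. We take

$$
h_0:=\chi\cdot(y_1+p(s)),\qquad a_0:=\chi\cdot\alpha(s).
$$

The functions $p\ge0$ and $\alpha$ will vanish at $0$ and have the following two properties:

$$
\text{there are }s^k\to0\text{ with }p(s^k)=0,\quad\psi(s^k)>0,\quad\alpha(s^k)\ge0;\tag{9}
$$

$$
\min(u/c,\psi)\le p+\sqrt u\,\alpha+\kappa'u\quad\text{near }0,\text{ for all }u>0.\tag{10}
$$

Let us first check that these give a seed. Property (S1) is clear.

By (4), the lower limit in (S2) is at least $-\kappa$. For fixed $k$, the point $(s^k,u\eta)$ belongs to $\Omega$ for small $u$, and $\mu(s^k)=0$. Letting $k\to\infty$ slowly gives the family required in (S2).

On $\Omega$ we have $g+uy_1\ge-u\min(u/c,\psi)$. Indeed, the left side is nonnegative unless $0<-y_1<u/c$, and $-y_1\le\psi$ always holds. Together with (10) and $g\ge\chi g$, this gives (S3).

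Near a tangency, $Z$ is a manifold of positive dimension. We may therefore choose a nonisolated point $\omega^*$ of $Z$ outside the support of $\chi$, and then balls as in (S4).

It remains to construct $p$ and $\alpha$.

*Degenerate case.* Write $s=(s',s'')$, where $s''$ spans the nontrivial kernel of $\psi''(0)$. Since $\psi\ge0$, we have $\psi(0,s'')=O(|s''|^4)$. Also $\psi_{s'}(0,s'')=O(|s''|^2)$. Thus there are positive constants such that, near $0$,

$$
c_1|s'|^2-C_1|s''|^4\le\psi(s)\le C_1(|s'|^2+|s''|^4).
$$

If the variable $s'$ is absent, put $p=0$. Otherwise fix a vector $e$ with $c_1|e|^2>C_1$ and put

$$
p(s):=2C_1\big|s'-|s''|^2e\big|^2.
$$

In both cases $p$ has zeros arbitrarily near $0$ at which $\psi>0$, and $\psi\le p+C_2|s|^4$ for some $C_2>0$. Since

$$
\min(u/c,\ C_2|s|^4)\le\sqrt{C_2u/c}\,|s|^2,
$$

the function $\alpha(s):=\sqrt{C_2/c}\,|s|^2$ satisfies (9) and (10) with $\kappa'=0$.

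*Nondegenerate case.* By the Morse lemma we may assume $\psi=|s|^2$. Let $D(s)$ be the distance from $s$ to the half-line $\mathbb R_+e_1$, and set

$$
p:=(M+1)D^2,\qquad\alpha:=s_1/\sqrt c,\qquad M>0.
$$

Then $p$ is $C^{1,1}$, and (9) holds with $s^k=e_1/k$. We have $\psi=D^2+(s_1)_+^2$ and $(s_1)_+\le s_1+D$. Therefore

$$
\min(u/c,\psi)\le D^2+\sqrt{u/c}\,(s_1+D)\le p+\sqrt u\,\alpha+\frac{u}{4cM}.
$$

For large $M$ this is (10), with $\kappa'=1/(4cM)<\kappa$. □

The next step adds very small constraints. They reduce $S(L)$ to a point and control the scales at which the displacement $u^{3/2}$ is available.

**Proposition 5.4.** *Suppose $g$ has a seed of class $\mathcal R$. There are three admissible problems of the form (7), with $a,h\in\mathcal R$, $S(L)=\{0\}$, $v(Q_0)=0$, and $v(Q)=2\kappa$, that satisfy respectively:*

(a) $v''_-(0)\le2\kappa'$ *and* $v''_+(0)=2\kappa$;

(b) $v''_+(0)\le2\kappa'$;

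(c) $v''_-(0)=v''_+(0)=2\kappa$.

*Problems (b) and (c) have the same unperturbed problem and the same set $S(D)$. Their constraints coincide on a neighborhood of the supports of all elements of $S(D)$.*

*Proof.* By a bump we mean a function with values in $[0,1]$ that is Lipschitz if $\mathcal R$ is the Lipschitz class, and $C^\infty$ otherwise.

*Construction.* Choose bumps $\chi_j$ supported in $U_j$ with $\chi_j(\zeta_j)=1$. Let $\epsilon_j,\delta_j\in(0,1)$, $j\ge1$, be strictly decreasing null sequences, to be specified below. Define

$$
\begin{aligned}
a&:=a_0-\chi_0+\sum_{j\ge1}\epsilon_j(\chi_{2j-1}-\chi_{2j}),\\
h&:=h_0+\chi_0+\sum_{j\ge1}\epsilon_j\delta_j(\chi_{2j-1}+\chi_{2j})+\nu.
\end{aligned}
$$

We always take $\epsilon_j$ so small that $\epsilon_j\chi_{2j-1}$ and $\epsilon_j\chi_{2j}$ have Lipschitz norm, respectively $C^j$ norm, at most $2^{-j}$. The two series then belong to $\mathcal R$.

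The function $\nu\in\mathcal R$ is chosen after the sequences. It is nonnegative, vanishes exactly on $T:=\{\hat\omega,\omega^*\}$, and satisfies

$$
\nu(\omega_u)\le u^2,\qquad \nu(\zeta_{2j-1}),\ \nu(\zeta_{2j})\le\epsilon_j\delta_j.
$$

Such a function exists. On any compact subset of $\Omega\setminus T$, the prescribed upper bounds are bounded away from zero. It suffices to take a countable family of bumps supported in $\Omega\setminus T$ whose positivity sets cover $\Omega\setminus T$, and to sum them with sufficiently small positive coefficients.

*Admissibility.* We have $h\ge h_0$ and $Z\cap h^{-1}(0)=T$, and $a=0$ on $T$. At the points $\zeta_{2j-1}$ and $\zeta_{2j}$, respectively,

$$
a=\epsilon_j\ \text{ and }\ a=-\epsilon_j,\qquad\text{while}\quad 0<h\le2\epsilon_j\delta_j.\tag{11}
$$

By (8), every $d\in S(L)$ satisfies $|d_2|\le2\delta_j$ for all $j$. Hence $S(L)=\{0\}$. Also, $S(D)$ is the set of probability measures on $T$.

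For small $u$ we have $h_0(\omega_u)<0$, so $\omega_u$ lies in none of the balls $U_j$. Thus $a(\omega_u)=a_0(\omega_u)$ and $h(\omega_u)\le h_0(\omega_u)+u^2$. It follows that $\Xi_{0,u}$ epiconverges to $-2\kappa$ at $\hat\omega$. If $\omega^*\ne\hat\omega$, then $h\ge0$ near $\omega^*$, and the epilimit there is $0$.

So (A6) holds, $v(Q_0)=0$, and $v(Q)=2\kappa$. In particular $v''_+(0)\le2\kappa$.

*Upper bound.* Let $u\le1$ and take

$$
x_2=u^{3/2},\qquad x_1=\kappa'u^2+u^{3/2}\sup\{\epsilon_j:\delta_j<\sqrt u\}.
$$

The constraint holds outside the balls by (S3). On $U_0$ and on the odd balls, $x_2a+uh\ge0$. On $U_{2j}$,

$$
x_2a+uh\ge-u\epsilon_j(\sqrt u-\delta_j)_+\ge-x_1.
$$

The point is therefore feasible, and

$$
v(u)/u^2\le\kappa'+u+u^{-1/2}\sup\{\epsilon_j:\delta_j<\sqrt u\}.\tag{12}
$$

*Lower bound.* A feasible point either has cost at least $\kappa u^2$ or satisfies $x_1\le\kappa u^2$. In the latter case, the constraint at $\zeta_{2j}$ gives

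$$
x_2\le\kappa u^2/\epsilon_j+2u\delta_j.
$$

The constraint at $\omega_u$ gives

$$
x_1\ge-(g+uh_0)(\omega_u)-u^3-x_2a_0(\omega_u).\tag{13}
$$

Since $a_0(\omega_u)\ge0$, we conclude that for every $j$,

$$
v(u)/u^2\ge\kappa-o(1)-\Big(\frac\kappa{\epsilon_j}+\frac{2\delta_j}u\Big)a_0(\omega_u),\tag{14}
$$

where the term $o(1)$ depends only on the seed.

*Problem (a).* Choose the sequences alternately. Given $\epsilon_j$, take $\delta_j$ so small that $a_0(\omega_{\delta_j})\le\epsilon_j/j$. Then take $\epsilon_{j+1}\le\delta_j^2$. Along $u=\delta_j$, estimate (14) gives $v(u)/u^2\ge\kappa-o(1)$. Along $u=\delta_j^2$, estimate (12) gives $v(u)/u^2\le\kappa'+u+\sqrt u$.

*Problem (b).* Take $\delta_j=2^{-j}$ and $\epsilon_j\le\delta_j^2$. Then (12) gives $v(u)/u^2\le\kappa'+u+\sqrt u$ for all small $u$.

*Problem (c).* In problem (b), replace $h$ by $(1-\chi_0)h$. This changes the constraint only in $U_0$, where the new function is still nonnegative. The epilimit at each of its new zeros on $Z$ is therefore $0$. At those zeros $a=-1$, whereas $a=0$ on $T$, so by (8) they receive no mass from $S(D)$. Thus the problem is admissible, and $S(L)$, $S(D)$, and $v(Q)$ are unchanged.

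The constraint at $\zeta_0$ now reads $x_2\le x_1$. With (13), this gives $v(u)/u^2\ge\kappa-o(1)$. □

**Corollary 5.5.** *Under the assumption of Proposition 5.4, there is an admissible convex problem in $\mathbb R^3$, with slack $g$ and coefficients in $\mathcal R$, for which $S(Q)$ is a singleton but the unique solution $x_u$ has no right derivative at $0$.*

*Proof.* With $a$ and $h$ from problem (a), consider

$$
\min\{x_1+x_2^2+(x_3-u)^2:\ g+x_1+x_2a+x_3h\ge0\}.
$$

Eliminating $x_1$ leaves a strongly convex problem, so the solution is unique. By (11), $S(L)=\{(0,0,d_3):d_3\ge0\}$, and $S(D)$ is as before. Conditions (A1)–(A5) are immediate. Condition (A6) follows by rescaling $u$ when $d_3>0$, and is clear when $d_3=0$. The function

$$
q(d)=2(d_3-1)^2+2\kappa d_3^2
$$

has a unique minimizer on $S(L)$.

Let $V(t)$ be the value of problem (a) at the parameter $t\in\mathbb R$. It is finite, convex, and nonnegative, and $V(t)=O(t^2)$ as $t\downarrow0$. Its subgradients at small $t>0$ are therefore $O(t)$.

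The third coordinate $t_u$ of $x_u$ is continuous in $u$ and satisfies $2(u-t_u)\in\partial V(t_u)$. Hence $u/C\le t_u\le u$ for some constant $C$ and all small $u>0$. If $t_u/u$ converged, then $V'(t)/t$ would converge as $t\downarrow0$ through points of differentiability. By integration, so would $V(t)/t^2$. This contradicts Proposition 5.4(a). □

## 6. Conclusion

Recall that exactness of $Z$ means that (E) holds for all problems of a given class that have contact set $Z$ and satisfy (A1)–(A6).

**Theorem 6.1 (main result).**

(a) *Let $\Omega$ be a compact geodesic metric space. A nonempty closed set $Z\subset\Omega$ is exact for Lipschitz data if and only if $\operatorname{bd}Z$ is finite.*

*In (b) and (c), let $\Omega$ be a compact connected smooth manifold with boundary. Let $Z\neq\emptyset$ be the zero set of a $C^\infty$ function with quadratic growth, and consider problems whose slack is $C^\infty$.*

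(b) *For $G'(x_0,0)$ of class $C^1$, and likewise for class $C^{1,1}$, the set $Z$ is exact if and only if it has no tangency.*

(c) *For $G'(x_0,0)$ of class $C^r$, with any fixed $2\le r\le\infty$, the set $Z$ is exact if and only if all its tangencies are nondegenerate.*

(d) *Whenever $Z$ is not exact in (a), (b), or (c), the class in question contains the following admissible problems with contact set $Z$, convex quadratic cost, and affine constraints:*

1. *a problem in $\mathbb R^2$ with $v''_-(0)<v''_+(0)=v(Q)$, for which in cases (a) and (c) also $v''_-(0)=v(Q_0)$;*
2. *a problem in $\mathbb R^3$ for which $S(Q)$ is a singleton and the unique solution has no right derivative at $0$;*
3. *two problems in $\mathbb R^2$ whose values satisfy $v''_+(0)<\tilde v''_-(0)$, although they have the same cost, the same unperturbed problem, the same sets $S(L)$ and $S(D)$, and the same constraints near the supports of all elements of $S(D)$.*

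*Proof.* Sufficiency in (a) is Corollary 3.2. Sufficiency in (b) and (c) follows from Propositions 4.2 and 4.3.

If the stated condition fails, Lemma 5.2 or Lemma 5.3 provides a seed in the required class, with $\kappa'=0$ in cases (a) and (c). Proposition 5.4 and Corollary 5.5 then give (d), and with it the necessity statements. □

A convex body of dimension at least two remains connected when finitely many points are removed. Part (a) therefore has the following consequence.

**Corollary 6.2.** *Let $\Omega\subset\mathbb R^m$ be a convex body. A nonempty closed set $Z\ne\Omega$ is exact for Lipschitz data if and only if $Z$ is finite, or $m=1$ and $Z$ is a finite union of closed intervals, possibly reduced to points.*

These are precisely the two cases of [1, Thm. 6.1].

**Concluding remarks.** On every contact set excluded by (a) or (c), a single problem attains both bounds of Proposition 2.1(c). Moreover, on every excluded contact set, statement (d)3 rules out any identity of the form

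$$
v''_\pm(0)=\inf_{d\in S(L)}\ \sup_{\lambda\in S(D)}\big\{\mathcal L''(x_0,\lambda,0)(d,1)(d,1)+\mathcal K(d,\lambda)\big\}
$$

in which $\mathcal K(d,\lambda)$ is determined by the data on arbitrarily small neighborhoods of $\operatorname{supp}\lambda$. Replacing the epilimit by another local notion of curvature cannot restore the formula.

Corollary 6.2 depends on the Lipschitz class used in [1]. If $\Omega$ is an interval and $G'(x_0,0)$ is $C^1$, then (E) holds for every admissible problem, whatever its contact set. Indeed, if $h_d'(\hat\omega)=0$ at a point $\hat\omega\in Z_d$, then $h_d\ge-o(\rho)$ near $\hat\omega$ and $\tau_d(\hat\omega)=0$. Otherwise $h_d$ is negative on at most one side of $\hat\omega$, and that side contains no nearby contact point. The proof of Corollary 3.2 then applies.

Parts (b) and (c) do not cover index sets with corners, where quadratic contact can already destroy exactness. On the square $[0,1]^2$, take $g=(t-s^2)^2$, $h_0=\chi\cdot(t-s^2)$, and $a_0=\chi\cdot s$, with $\chi$ a cutoff at the origin. The inequality $\min(u,s^2)\le\sqrt u\,s$ shows, as in Lemma 5.3, that this is a smooth seed with $\kappa=\frac14$ and $\kappa'=0$. We leave the classification for manifolds with corners open.
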